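\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\CSK}{C_{\mathrm{SK}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Worst-Case Limits of Grouping Helpers in Upper Bounds on Multiterminal Secret Key Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merging terminals into groups cannot decrease the secret key capacity of a multiterminal source. The Csisz\'ar--Narayan partition bound is the best converse of this kind in which every group contains a target terminal. A recent theorem of Pathegama and Bhattacharya implies that allowing two groups made only of helpers leaves this bound unchanged. We ask whether allowing \(t\) such groups closes the gap to capacity as \(t\) grows. We show that in the worst case it does not, even for three targets, unless \(t\) is linear in the number \(h\) of helpers. For pairwise independent networks with three targets, the worst-case ratio of the resulting bound to capacity tends to \(12/11\) whenever \(t=o(h)\), exactly as it does for ordinary partitions. For hypergraphical sources, the worst-case ratio is asymptotically at least \(9/8\) whenever \(t=o(h)\), and at least \(6/5\) when \(t\) is fixed. The lower bounds extend to any fixed number of targets greater than three. The main tool is an inequality for maps from a triangular lattice into a triangle that take few values.
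\end{abstract}

\section{Introduction}\label{sec:intro}

Consider \(m\) terminals that observe the components of a finite-alphabet memoryless source \(X_{[m]}=(X_1,\ldots,X_m)\) and talk over a public channel. The terminals in a target set \(A\subseteq[m]\) wish to agree on a key that is hidden from a listener on this channel. The other \(h=m-|A|\) terminals are helpers. The largest achievable key rate is the secret key capacity \(\CSK\).

The two-terminal problem goes back to Maurer \cite{maurer} and to Ahlswede and Csisz\'ar \cite{ac}. Csisz\'ar and Narayan \cite{cn} expressed \(\CSK\), for all \(m\) and \(A\), as the value of a linear program (LP) over fractional partitions of \([m]\). They also gave a simpler upper bound, the \emph{partition bound}, which uses only ordinary partitions with a target in every block. This bound is tight when there are no helpers \cite{chan,chanzheng}, but Chan \cite{chan} found a source with three targets and three helpers for which it is not. Pathegama and Bhattacharya \cite{pb} recently proved that it is tight for all sources exactly when there are two targets or at most two helpers.

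Their theorem suggests a way to improve the bound. Merge the terminals into groups, of which at most \(t\) contain no target, and compute the exact capacity of the merged source. Let \(U_t\) be the smallest value obtained in this way. The theorem of \cite{pb} shows that \(U_0\), \(U_1\) and \(U_2\) all equal the partition bound, so that
\begin{equation}\label{eq:hierarchy}
U_0=U_1=U_2\geq U_3\geq\cdots\geq U_h=\CSK .
\end{equation}
In Chan's example, and in the extensions of it given in \cite{pb}, the first new level \(U_3\) is already exact. One might therefore hope that the theorem of \cite{pb} has an approximate version for any number of helpers, in which a moderate number of groups determines the capacity up to a small relative error.

This paper addresses the following question: \emph{how many groups of helpers are needed to improve on the partition bound in the worst case?}

For pairwise independent networks (PINs) \cite{pin} with three targets, we determine the order of growth: a linear number of groups is needed. The partition bound of such a source is at most \(12/11\) times its capacity, and we construct sources for which \(U_t/\CSK\to12/11\) whenever \(t=o(h)\). The loss is larger if three terminals may share a random variable (rv). We then obtain ratios of at least \(9/8-o(1)\) for \(t=o(h)\), and at least \(6/5-o(1)\) for each fixed \(t\). In all these examples \(U_t/U_0\to1\), so the additional groups recover a vanishing part of the gap. Three targets is the smallest case in which this can happen, since the partition bound is exact for two.

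The proof starts by rewriting the three-target LP as an optimization over \emph{labelings}, which assign a point of a triangle to each terminal. A bound with \(t\) helper groups corresponds to a labeling with at most \(t+3\) values. Our helpers form a hexagonal piece of the triangular lattice. A labeling can beat the partition bound only by giving three distinct values to the vertices of many small lattice triangles. Each of these triangles saves an amount equal to the side length of an associated region in the space of values. If there are few values and these regions are disjoint, the total saving is small. If the regions overlap, the level curves of the labeling must backtrack, and we show that backtracking costs enough to offset the saving.

Several ingredients come from the study of multiway cuts. For PINs, the labeling problem is the relaxation of C\u{a}linescu, Karloff and Rabani \cite{ckr}. For general sources it is, up to an additive constant, the relaxation of Chekuri and Ene \cite{ce}. A related simplex formulation of a Steiner tree LP appears in \cite{cdv}. The constant \(12/11\) is the three-terminal integrality gap found by Karger et al.\ \cite{kksty} and by Cheung, Cunningham and Tang \cite{cct}. We use their upper bound, and our PIN is a variant of their gap instances. Hyperedges on lattice triangles were used in \cite{mv}. The lower bounds of \cite{kksty,cct} concern labelings with values at the three corners. Ours allow a sublinear number of values anywhere in the triangle.

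The closest result of this type that we know is due to Chen and Tan \cite{ct}. They showed that contracting a six-terminal network to a bounded number of vertices can distort multicommodity flows by a factor of \(1+10^{-18}\); see \cite{cty} for a growing number of terminals. Their objective is different from ours, and for at most five terminals it can be approximated arbitrarily well by bounded contractions. We know of no earlier lower bound on the worst-case ratio \(U_t/\CSK\) for general \(t\).

\subsection*{Layout of this paper}
Section~\ref{sec:prelims} defines the bounds \(U_t\), and Section~\ref{sec:main} states the results. Section~\ref{sec:labelings} gives the reduction to labelings, and Section~\ref{sec:source} constructs the sources. The lower bounds on \(U_t\) are proved in Section~\ref{sec:sublinear} for sublinear \(t\) and in Section~\ref{sec:fixed} for fixed \(t\). Section~\ref{sec:more} treats more than three targets. Section~\ref{sec:conclusion} lists what remains open.

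\section{Preliminaries}\label{sec:prelims}

We write \(X_S=(X_i:i\in S)\) and \(S^c=[m]\setminus S\). The letters \(a,b,c\), when used together, denote \(1,2,3\) in some order. The unit vectors of \(\mathbb R^3\) are \(e_1,e_2,e_3\), their convex hull is \(\Delta\), and \(\|z\|=\frac12\sum_a|z_a|\). If \(\sum_az_a=0\), then \(\|z\|=\sum_a(z_a)_+\), where \(x_+=\max\{x,0\}\).

\subsection*{The LP characterization and the partition bound}

Let \(\mathcal B(A)\) be the family of nonempty sets \(B\subseteq[m]\) with \(A\nsubseteq B\). A \emph{fractional partition} is a family of weights \(\lambda_B\geq0\), \(B\in\mathcal B(A)\), with \(\sum_{B\ni i}\lambda_B=1\) for each \(i\in[m]\). These form a polytope \(\Lambda(A)\). The \emph{value} of \(\lambda\) is
\[
J(\lambda)=H(X_{[m]})-\sum_B\lambda_BH(X_B\,|\,X_{B^c}).
\]

\begin{theorem}[\cite{cn}]
\(\CSK=\min_{\lambda\in\Lambda(A)}J(\lambda)\).
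\end{theorem}

A partition \(\pi\) of \([m]\) is \emph{admissible} if it has at least two blocks and each block meets \(A\). Let \(\lambda^\pi\) put weight \(1/(|\pi|-1)\) on the complement of each block. Then
\[
J(\lambda^\pi)=\frac{\sum_{D\in\pi}H(X_D)-H(X_{[m]})}{|\pi|-1},
\]
and the partition bound is the minimum of this quantity over admissible \(\pi\).

\begin{theorem}[{\cite[Theorem III.1]{pb}}]\label{thm:pb}
If \(|A|=2\) or \(h\leq2\), then \(\CSK\) equals the partition bound.
\end{theorem}

\subsection*{Bounds of bounded order}

Following \cite{pb}, call two terminals \emph{matched} in \(\lambda\) if they belong to the same sets of \(\supp(\lambda)\). This is an equivalence relation.

\begin{definition}[Order]
The \emph{order} of \(\lambda\in\Lambda(A)\) is the number of classes of matched terminals that contain no target. We define
\[
U_t=\min\{J(\lambda):\lambda\in\Lambda(A)\text{ has order at most }t\}.
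\]
\end{definition}

A \emph{grouping} is a partition of \([m]\) in which at least two blocks meet \(A\). It defines a merged source with one terminal per block, whose targets are the blocks meeting \(A\).

\begin{lemma}\label{lem:grouping}
\(U_t\) is the least capacity of a merged source with at most \(t\) helpers. Moreover, \eqref{eq:hierarchy} holds, and \(U_0\) is the partition bound.
\end{lemma}

\begin{proof}
The fractional partitions of a merged source are the elements of \(\Lambda(A)\) supported on unions of blocks, with the same values. Their order is at most the number of helper blocks. Conversely, the classes of any \(\lambda\) form a grouping, since otherwise all targets would be matched and no set of the support could contain any of them. This proves the first claim.

By Theorem~\ref{thm:pb}, a merged source with at most two helpers has capacity \(J(\lambda^\pi)\) for some admissible \(\pi\). Every \(\lambda^\pi\) has order zero. The remaining claims follow.
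\end{proof}

A fractional partition supported on \(q\) sets has order at most \(2^q\). Lower bounds on \(U_t\) therefore also apply to every instance of \(J(\lambda)\) with a bounded number of entropy terms, whatever their weights.

\subsection*{Hypergraphical sources}

A \emph{hypergraphical source} is built from independent finite-valued rvs indexed by sets \(E\subseteq[m]\), called hyperedges. The rv of \(E\) has entropy \(w_E\), called its weight, and is observed by the terminals in \(E\). Thus
\begin{equation}\label{eq:coverage}
H(X_S)=\sum_{E:\,E\cap S\neq\emptyset}w_E .
\end{equation}
Any nonnegative weights can be realized. The source is a \emph{PIN} if all hyperedges of positive weight have two elements.

\section{Main Results}\label{sec:main}

Put
\[
\varepsilon(t,h)=6\left(\frac{t+3}{h}\right)^{1/4}.
\]

\begin{theorem}[Sharp worst-case ratio for PINs]\label{thm:pin}
Let \(|A|=3\). Every PIN satisfies \(U_t\leq\frac{12}{11}\CSK\) for all \(t\geq0\). For every \(h\geq7\), there is a PIN with \(h\) helpers and \(\CSK>0\) such that
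\[
U_t\geq\frac{12}{11}\bigl(1-\varepsilon(t,h)\bigr)\CSK\qquad\text{for all }t\geq0.
\]
\end{theorem}

Thus a worst-case guarantee of \(12/11-\delta\) requires \(t+3=\Omega(\delta^4h)\). For fixed \(\delta\in(0,1/11]\), this is the right order in \(h\), because \(U_h=\CSK\).

\begin{theorem}[Larger gaps for hypergraphical sources]\label{thm:hyper}
Let \(|A|=3\). The following hold for hypergraphical sources with \(\CSK>0\) and hyperedges of size at most three.
\begin{enumerate}[label=(\roman*)]
\item For every \(h\geq7\), there is such a source with \(h\) helpers for which
\[
U_t\geq\frac98\bigl(1-\varepsilon(t,h)\bigr)\CSK\qquad\text{for all }t\geq0.
\]
\item There is a sequence of such sources along which \(\liminf U_t/\CSK\geq6/5\) for every fixed \(t\).
\end{enumerate}
\end{theorem}

\begin{corollary}[More targets]\label{cor:more}
The lower bounds of Theorems~\ref{thm:pin} and~\ref{thm:hyper} hold for every fixed \(|A|=k\geq3\), with \(t+3\) replaced by \(t+k\) in \(\varepsilon(t,h)\).
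\end{corollary}

All the lower bounds come from one family of sources.

\begin{theorem}[The hexagonal sources]\label{thm:family}
For each integer \(n\geq1\) and each \(\beta\in[0,1/2]\), there is a hypergraphical source \(X^{n,\beta}\) with three targets, \(3n^2+3n+1\) helpers and hyperedges of size at most three. It is a PIN when \(\beta=1/2\), and it has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \(U_0=3n+1\) and \(0<\CSK\leq\frac12\bigl((5+\beta)n+2\bigr)\).
\item If \(\beta\geq1/3\), then \(U_t\geq3n+1-6\sqrt n\,(t+3)^{1/4}\) for all \(t\geq0\).
\item If \(\beta=0\) and \(t\) is fixed, then \(U_t/(3n+1)\to1\) as \(n\to\infty\).
\end{enumerate}
These properties persist if helpers with constant observations are added.
\end{theorem}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:pin} and~\ref{thm:hyper}]
Given \(h\geq7\), take the largest \(n\) with \(3n^2+3n+1\leq h\), and add constant helpers to reach \(h\). Then \(h\leq19n^2\). Put \(x=((t+3)/n^2)^{1/4}\), so that \(1/n\leq x\) and \(2.4x\leq\varepsilon(t,h)\). We may assume \(\varepsilon(t,h)<1\). For \(\beta\geq1/3\), Theorem~\ref{thm:family} gives
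\[
\frac{U_t}{\CSK}\geq\frac{6}{5+\beta}\cdot\frac{1-2x}{1+0.4x}\geq\frac{6}{5+\beta}\,(1-2.4x).
\]
The choices \(\beta=1/2\) and \(\beta=1/3\) give the constants \(12/11\) and \(9/8\). For \(\beta=0\), parts (i) and (iii) give \(6/5\).
\end{proof}

\section{Reduction to labelings}\label{sec:labelings}

Until Section~\ref{sec:more}, let \(A=\{1,2,3\}\). For a map \(y:[m]\to\Delta\), define
\[
\Phi(y)=\sum_{a=1}^3\int_0^1H\bigl(X_{\{i:\,y_a(i)>\theta\}}\bigr)\,d\theta-H(X_{[m]}).
\]
We call \(y\) a \emph{labeling} if \(y(a)=e_a\) for each target \(a\). For a hypergraphical source, \eqref{eq:coverage} gives
\begin{equation}\label{eq:phi}
\Phi(y)=\sum_Ew_E\Bigl(\sum_a\max_{i\in E}y_a(i)-1\Bigr).
\end{equation}
Each term is nonnegative, and a pair \(E=\{i,j\}\) contributes \(w_E\|y(i)-y(j)\|\).

The next lemma uses the uncrossing step of \cite{pb}, with a tie-breaking rule in place of strict supermodularity.

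\begin{lemma}\label{lem:labeling}
For every source with three targets, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every labeling \(y\) satisfies \(\CSK\leq\frac12\Phi(y)\).
\item For every \(t\), either some admissible bipartition \(\pi\) has \(J(\lambda^\pi)\leq U_t\), or some labeling \(y\) with at most \(t+3\) values has \(\frac12\Phi(y)\leq U_t\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put weight \(\frac12d\theta\) on the complement of \(\{y_a>\theta\}\), for each \(a\) and \(\theta\in[0,1)\). These complements lie in \(\mathcal B(A)\). Terminal \(i\) receives total weight \(\frac12\sum_a(1-y_a(i))=1\). We obtain a fractional partition of value \(\frac12\Phi(y)\).

For (ii), let \(\lambda\) attain \(U_t\). Consider the polytope of fractional partitions supported on unions of classes of \(\lambda\). Choose \(\mu\) in this polytope to minimize \(J\) and, subject to this, to maximize \(\sum_B\mu_B|B|^2\).

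Suppose that two incomparable sets \(B,B'\in\supp(\mu)\) omit a common target. Move a small weight from each of them to \(B\cup B'\) and \(B\cap B'\), discarding the intersection if it is empty. This keeps \(\mu\) in the polytope. It does not increase \(J\), by submodularity of entropy, and it strictly increases \(\sum_B\mu_B|B|^2\). This contradicts the choice of \(\mu\).

Now pass to the family \(\mathcal S\) of complements of the sets in \(\supp(\mu)\), with weights \(\omega_S=\mu_{S^c}\). Each member of \(\mathcal S\) is a proper subset of \([m]\) that meets \(A\), and the members containing any one target are nested. Every terminal is covered with the same total weight \(d=\sum_S\omega_S-1>0\), and
\[
J(\mu)=\sum_S\omega_SH(X_S)-dH(X_{[m]}).
\]

\textbf{Case 1:} Some member of \(\mathcal S\) contains two targets, say \(1\) and \(2\). The largest member \(S^*\) containing \(1\) is then also the largest containing \(2\). If it contained \(3\), it would contain every member and hence equal \([m]\). So \(3\notin S^*\).

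Let \(S_*\) be the smallest member containing \(3\). A terminal in \(S_*\) lies in all members containing \(3\). These already have total weight \(d\), so the terminal is not in \(S^*\). A terminal outside \(S^*\) lies only in members containing \(3\), and hence in all of them. Thus \(\pi=\{S^*,S_*\}\) is an admissible bipartition, with \(\supp(\lambda^\pi)\subseteq\supp(\mu)\). For small \(\eta>0\), the point \(\mu+\eta(\mu-\lambda^\pi)\) lies in the polytope. Minimality gives \(J(\lambda^\pi)\leq J(\mu)\leq U_t\).

\textbf{Case 2:} Every member contains exactly one target. Then \(d+1=3d\), so \(d=1/2\). Put \(y_a(i)=2\sum_{S\ni a,i}\omega_S\). This is a labeling, and it is constant on each of the at most \(t+3\) classes of \(\lambda\). By nestedness, a member \(S\ni a\) equals \(\{y_a>\theta\}\) for \(\theta\) in an interval of length \(2\omega_S\). Hence \(\frac12\Phi(y)=J(\mu)\leq U_t\).
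\end{proof}

\begin{theorem}[\cite{kksty,cct}]\label{thm:kksty}
For every graph with nonnegative edge weights and three targets, and every labeling \(y\), there is a labeling with values in \(\{e_1,e_2,e_3\}\) whose cost is at most \(12/11\) times that of \(y\). Here the cost of \(y\) is \(\sum_{\{i,j\}}w_{\{i,j\}}\|y(i)-y(j)\|\).
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pin}]
Apply Lemma~\ref{lem:labeling}(ii) with \(t=h\). In the first alternative, \(U_0=\CSK\). In the second, Theorem~\ref{thm:kksty} gives a labeling \(y'\) with values in \(\{e_1,e_2,e_3\}\) and \(\frac12\Phi(y')\leq\frac{12}{11}\CSK\). Its three classes form an admissible partition of value \(\frac12\Phi(y')\). Finally, \(U_t\leq U_0\).
\end{proof}

\section{The hexagonal sources}\label{sec:source}

\subsection{Construction}

Let
\[
L=\{u\in\mathbb Z^3:u_1+u_2+u_3=0\},\qquad
Q_n=\{u\in L:|u_a|\leq n\text{ for all }a\}.
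\]
The set \(Q_n\) is a hexagon with \(3n^2+3n+1\) points. Its six sides are
\[
K_a=\{u\in Q_n:u_a=n\},\qquad P_c=\{u\in Q_n:u_c=-n\}.
\]
We view \(P_c\) as a path with \(n\) edges. It joins an endpoint of \(K_a\) to an endpoint of \(K_b\). Let \(K_a^\circ\) be \(K_a\) without its endpoints.

A \emph{cell} is a triple \(T_p=\{v_1,v_2,v_3\}\) with \(v_a=p-e_a\), where \(p\in\mathbb Z^3\) has coordinate sum one. It lies in \(Q_n\) exactly when \(1-n\leq p_a\leq n\) for all \(a\), so \(Q_n\) contains \(3n^2\) cells. Each lattice edge belongs to exactly one cell. If \(v_a,v_b\in Q_n\) but \(v_c\notin Q_n\), then \(v_av_b\) is an edge of \(P_c\). Sums over \(T\) will always range over the cells in \(Q_n\).

The helpers of \(X^{n,\beta}\) are the points of \(Q_n\). There are three kinds of hyperedges.
\begin{enumerate}[label=(\roman*)]
\item Each cell in \(Q_n\) is a hyperedge of weight \(1-2\beta\), and each of its three edges has weight \(\beta\).
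\item Each edge of \(P_1,P_2,P_3\) has weight \(n+1\).
\item Target \(a\) is joined to each \(u\in K_a\) by an edge of weight \(w_{au}\). This weight is \(1\) on \(K_a^\circ\) and \(n+1\) at the two endpoints.
\end{enumerate}
The total weight at each target is \(N=3n+1\). Additional constant helpers do not appear in \eqref{eq:phi}, and the arguments below are unaffected by them.

\subsection{A lower bound on \(\Phi\)}

Fix \(y:[m]\to\Delta\). For a cell \(T\), let \(\overline y_a\geq\tilde y_a\geq\underline y_a\) be the three values of \(y_a\) on \(T\), in order. Define
\begin{align*}
\alpha_T&=\sum_a\overline y_a-1, &
\sigma_T&=\sum_a\tilde y_a-1,\\
\ell_T&=1-\sum_ay_a(v_a), &
\nu_T&=\sum_a\bigl(y_a(v_a)-\underline y_a\bigr)\geq0 .
\end{align*}
The nine values sum to three, so
\begin{equation}\label{eq:identity}
\alpha_T+\sigma_T=1-\sum_a\underline y_a=\ell_T+\nu_T .
\end{equation}
The three edge lengths of \(y(T)\) sum to \(\sum_a(\overline y_a-\underline y_a)=2\alpha_T+\sigma_T\). The four hyperedges of \(T\) therefore contribute
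\begin{equation}\label{eq:cell}
\alpha_T+\beta\sigma_T=\ell_T+\nu_T-(1-\beta)\sigma_T
\end{equation}
to \(\Phi(y)\). The linear terms \(\ell_T\) cancel in the interior of the hexagon, which leads to the following bound.

\begin{lemma}\label{lem:calibration}
For every \(y:[m]\to\Delta\),
\[
\Phi(y)\geq N\Bigl(\sum_ay_a(a)-1\Bigr)+\sum_T\bigl(\nu_T-(1-\beta)\sigma_T\bigr).
\]
\end{lemma}

\begin{proof}
A point \(u\in Q_n\) is the vertex \(v_a\) of a cell in \(Q_n\) unless it lies in the disjoint union \(K_a^\circ\cup P_b\cup P_c\). Since \(|Q_n|=3n^2+N\) and \(|P_c|=n+1\),
\begin{equation}\label{eq:interior}
\sum_T\ell_T=-N+3(n+1)+\sum_a\sum_{u\in K_a^\circ}y_a(u)-\sum_c\sum_{u\in P_c}y_c(u).
\end{equation}

List \(P_c\) as \(u^0,\ldots,u^n\), with \(u^0\in K_a\) and \(u^n\in K_b\). A vector \(z\) with coordinate sum zero satisfies \(\|z\|\geq z_b+\tau z_c\) for \(0\leq\tau\leq1\). Apply this to \(y(u^j)-y(u^{j-1})\) with \(\tau=(n+1-j)/(n+1)\). Summing over \(j\) shows that \(P_c\) contributes at least
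\begin{align*}
&(n+1)\bigl(y_b(u^n)-y_b(u^0)-y_c(u^0)\bigr)+\sum_{j=0}^ny_c(u^j)\\
&\qquad=(n+1)\bigl(y_a(u^0)+y_b(u^n)-1\bigr)+\sum_{u\in P_c}y_c(u).
\end{align*}
The three path bounds and \eqref{eq:interior} add up to
\[
-N+\sum_a\sum_{u\in K_a}w_{au}\,y_a(u).
\]
The edge from \(a\) to \(u\) contributes at least \(w_{au}(y_a(a)-y_a(u))\). Adding these terms and using \eqref{eq:cell} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}(i)]
Let \(\pi\) be admissible. Choose a target \(a\) in each block, and map that block to \(e_a\). The resulting map \(y\) has \(\Phi(y)=(|\pi|-1)J(\lambda^\pi)\) and \(\sum_ay_a(a)=|\pi|\). Also \(\sigma_T=0\) if \(y\) repeats a value on \(T\), and \(\sigma_T=-1\) otherwise. Lemma~\ref{lem:calibration} gives \(J(\lambda^\pi)\geq N\). Isolating one target attains \(N\), so \(U_0=N\).

Next take the labeling with \(y_a(u)=\frac13+\frac{u_a}{3n}\) on \(Q_n\). Every cell has \(\alpha_T=\sigma_T=1/(3n)\), so the cells contribute \((1+\beta)n\). The paths contribute \(n+1\). Each edge at a target has length \(1/3\), so these edges contribute \(N\). Hence \(\Phi(y)=(5+\beta)n+2\), and Lemma~\ref{lem:labeling}(i) gives the upper bound on \(\CSK\).

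The hyperedges of positive weight connect the three targets, so \(\Phi\) is positive on every labeling. Lemma~\ref{lem:labeling}(ii), with \(t=h\), gives \(\CSK>0\).
\end{proof}

If \(U_t<N\), then no bipartition satisfies the first alternative of Lemma~\ref{lem:labeling}(ii). There is then a labeling \(y\) with at most \(t+3\) values such that
\begin{equation}\label{eq:reduction}
2N>2U_t\geq\Phi(y)\geq2N+\sum_T\bigl(\nu_T-(1-\beta)\sigma_T\bigr).
\end{equation}
It remains to show that the last sum cannot be very negative.

\section{Proof for sublinear order}\label{sec:sublinear}

Our main technical result is the following inequality.

\begin{proposition}\label{prop:few}
Let \(y:Q_n\to\Delta\) take at most \(s\) values. Let \(\Gamma\) be the sum of \(\|y(u)-y(u')\|\) over the edges \(uu'\) of \(P_1,P_2,P_3\). Then
\[
\sum_T(\sigma_T)_+\leq\frac32\sum_T\nu_T+2\Gamma+(24s)^{1/4}\Bigl(\sum_{T:\,\sigma_T>0}\alpha_T\Bigr)^{1/2}.
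\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:family}(ii)]
We may assume \(U_t<N\). Take \(y\) as in \eqref{eq:reduction}, and put \(s=t+3\). Since \(\Phi(y)<2N\), we have \(\Gamma\leq2N/(n+1)\leq6\). By \eqref{eq:cell}, the cells with \(\sigma_T>0\) satisfy \(\sum\alpha_T\leq2N\leq8n\). As \(1-\beta\leq2/3\), Proposition~\ref{prop:few} gives
\[
\sum_T\bigl(\nu_T-(1-\beta)\sigma_T\bigr)\geq-\tfrac23\bigl(12+6.3\sqrt n\,s^{1/4}\bigr).
\]
Hence \(U_t\geq N-4-2.1\sqrt n\,s^{1/4}\). This is at least \(N-6\sqrt n\,s^{1/4}\), because \(s\geq3\).
\end{proof}

We prove the proposition using two lemmas. The first concerns a single level set, and the second a single cell.

\subsection{Backtracking of a level curve}

Fix \(a\) and a set \(S\) of lattice points. Call a cell \emph{good} for \((a,S)\) if \(v_a\notin S\) and \(v_b,v_c\in S\). Call it \emph{bad} if \(v_a\in S\) and at least one of \(v_b,v_c\) is outside \(S\).

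\begin{lemma}\label{lem:records}
For every \(a\) and \(S\subseteq Q_n\), there is a family \(\mathcal R_a(S)\) of good cells in \(Q_n\) with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Distinct cells \(T_p,T_q\in\mathcal R_a(S)\) satisfy \((p_b-q_b)(p_c-q_c)<0\).
\item The number of good cells in \(Q_n\) outside \(\mathcal R_a(S)\) is at most the number of bad cells in \(Q_n\), plus the number of edges of \(P_1,P_2,P_3\) with exactly one end in \(S\).
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Extension to the plane.} Add to \(S\) every \(u\in L\setminus Q_n\) with \(u_a>0\). A move in direction \(e_a-e_b\) that leaves \(Q_n\) ends at a point with \(u_a=n+1\) or \(u_b=-n-1\). In either case that point has \(u_a>0\). Likewise, a move in this direction that enters \(Q_n\) starts at a point with \(u_a<0\). A move between two points outside \(Q_n\) cannot leave \(S\), since it increases \(u_a\).

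Now \(v_b=v_a+e_a-e_b\). It follows that \(v_a\in S\) and \(v_b\notin S\) can hold only if both points lie in \(Q_n\). The same is true with \(c\) in place of \(b\). Thus a bad cell not contained in \(Q_n\) contains a path edge with exactly one end in \(S\). It suffices to prove (ii) with the number of all bad cells of \(L\) as the bound.

\textbf{Step 2: The boundary of \(S\).} Use coordinates \((u_b,u_c)\in\mathbb Z^2\), and identify \(T_p\) with \(p=(p_b,p_c)\). Its vertices become \(v_a=p\), \(v_b=p-(1,0)\) and \(v_c=p-(0,1)\). Let \(\chi\) be the indicator of \(S\). For every cell, send a signed flow
\[
\chi(v_a)-\chi(v_b)\ \text{ from }p\text{ to }p+(0,1),\qquad
\chi(v_c)-\chi(v_a)\ \text{ from }p\text{ to }p+(1,0).
\]
The net outflow at any point is a sum of the four differences of \(\chi\) around a unit square, so it vanishes. Orienting the nonzero flows gives a directed graph in which in-degrees equal out-degrees.

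If a cell produces two arcs, one enters \(p\) and the other leaves it. Join these two arcs into a single step. Each cell now produces at most one step, of one of the following kinds:
\begin{itemize}
\item a good cell gives a step from \(p+(0,1)\) with displacement \((1,-1)\);
\item a bad cell gives a step with displacement \((-1,1)\), \((-1,0)\) or \((0,1)\);
\item any other cell gives no step, or a \emph{neutral} step with displacement \((1,0)\) or \((0,-1)\).
\end{itemize}
Far from \(Q_n\), the set \(S\) agrees with \(\{u_b+u_c<0\}\), and the only steps are good steps along one diagonal line. Cut this line far away on both sides. The remaining steps form a finite directed graph that is balanced except at one source and one sink. They decompose into one open trail and some closed trails.

\textbf{Step 3: Counting.} On a closed trail, each good step decreases the second coordinate by one, and only bad steps increase it, each by at most one. Such a trail has at most as many good steps as bad steps.

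On the open trail, let \((x,x')\) be the current position. Let \(x_{\max}\) be the largest first coordinate visited so far, and let \(x'_{\min}\) be the smallest second coordinate visited so far. Put
\[
\kappa=\max\{x_{\max}-x,\ x'-x'_{\min}\}\geq0 .
\]
Initially \(\kappa=0\). A bad step increases \(\kappa\) by at most one, and no other step increases it. A good step taken when \(\kappa>0\) decreases it by one. So the number of good steps taken when \(\kappa>0\) is at most the number of bad steps on the trail.

Let \(\mathcal R_a(S)\) consist of the good cells in \(Q_n\) whose step is taken on the open trail when \(\kappa=0\). The two counts prove (ii). Of any two such steps, the later one starts with a strictly larger first coordinate and a strictly smaller second coordinate. This proves (i).
\end{proof}

\subsection{The region of a cell}

For a cell with \(\sigma_T>0\), define the open triangle
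\[
Z_T=\Bigl\{z\in\mathbb R^3:\sum_az_a=1,\ z_a<\tilde y_a\text{ for all }a\Bigr\}.
\]
Its projection on coordinate \(a\) is the interval \(I_a(T)=(\tilde y_a-\sigma_T,\tilde y_a)\). Call such a cell \emph{aligned} if, for each \(a\), it is good for \((a,\{y_a>\theta\})\) whenever \(\theta\in I_a(T)\).

\begin{lemma}\label{lem:region}
Suppose \(\sigma_T>0\). Then \(Z_T\subseteq\Delta\), and \(\|z-y(v_1)\|\leq\alpha_T\) for every \(z\in Z_T\). If \(T\) is not aligned, then \(\nu_T\geq2\sigma_T\).
\end{lemma}

\begin{proof}
Let \(z\in Z_T\). For each \(a\), at least two vertices \(v\) of \(T\) have \(y_a(v)>z_a\). No vertex has this property for all three values of \(a\), since \(y(v)\) and \(z\) have the same coordinate sum. Hence there is a permutation \(\tau\) with \(y_a(v_{\tau(a)})\leq z_a\) for each \(a\). The vertex \(v_{\tau(a)}\) is the unique minimizer of \(y_a\) on \(T\), so \(\tau\) does not depend on \(z\). Letting \(z\) vary gives
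\[
0\leq\underline y_a\leq\tilde y_a-\sigma_T .
\]
In particular, \(Z_T\subseteq\Delta\).

If \(\tau\) is the identity, then \(T\) is aligned. Otherwise at least two indices \(a\) have \(y_a(v_a)\geq\tilde y_a\), and each contributes at least \(\sigma_T\) to \(\nu_T\). Finally,
\[
\|z-y(v_1)\|=\sum_a\bigl(z_a-y_a(v_1)\bigr)_+\leq\sum_a\bigl(\overline y_a-y_a(v_1)\bigr)=\alpha_T .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:few}}

By Lemma~\ref{lem:region}, the cells that are not aligned contribute at most \(\frac12\sum_T\nu_T\) to \(\sum_T(\sigma_T)_+\). We now treat the aligned cells. Areas in the plane \(\sum_az_a=1\) are measured by \(dz_1\,dz_2\).

For an aligned cell \(T\), call \(\theta\in I_a(T)\) \emph{retained} if \(T\in\mathcal R_a(\{y_a>\theta\})\). Let \(r_a\) be the measure of the levels in \(I_a(T)\) that are not retained, and put \(r_T=r_1+r_2+r_3\).

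A cell is bad for \((a,\{y_a>\theta\})\) exactly when \(\underline y_a\leq\theta<y_a(v_a)\). An edge \(uu'\) has exactly one end in \(\{y_a>\theta\}\) for a set of levels of measure \(|y_a(u)-y_a(u')|\). Integrating Lemma~\ref{lem:records}(ii) over \(\theta\) and summing over \(a\) therefore gives
\begin{equation}\label{eq:removed}
\sum_{T\text{ aligned}}r_T\leq\sum_T\nu_T+2\Gamma .
\end{equation}

Let \(Z_T^*\) be the set of \(z\in Z_T\) whose three coordinates are all retained. These sets are pairwise disjoint. Indeed, suppose that distinct cells \(T_p,T_q\) shared such a point. Lemma~\ref{lem:records}(i), applied for each \(a\), would show that the three numbers \(p_1-q_1\), \(p_2-q_2\), \(p_3-q_3\) have pairwise opposite signs, which is impossible.

To estimate the area of \(Z_T^*\), consider the section of \(Z_T\) at \(z_3=\tilde y_3-x\), where \(0<x<\sigma_T\). Parametrized by \(z_1\), it has length \(\sigma_T-x\). Both \(z_1\) and \(z_2\) are retained on a part of length at least \((\sigma_T-x-r_1-r_2)_+\). This expression is nonincreasing in \(x\), and the excluded values of \(x\) have measure \(r_3\). Thus
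\begin{equation}\label{eq:area}
\operatorname{area}(Z_T^*)\geq\int_{r_3}^{\sigma_T}(\sigma_T-x-r_1-r_2)_+\,dx=\tfrac12(\sigma_T-r_T)_+^2 .
\end{equation}

Let \(\mathcal Z\) be the set of values of \(y\). By Lemma~\ref{lem:region}, \(\dist(z,\mathcal Z)\leq\alpha_T\) on \(Z_T\), where distance is taken in the norm \(\|\cdot\|\). A ball of radius \(\rho\) in this norm has area \(3\rho^2\), and \(\Delta\) has area \(1/2\). Disjointness and \eqref{eq:area} give
\[
\sum_{T\text{ aligned}}\frac{(\sigma_T-r_T)_+^2}{2\alpha_T}
\leq\int_\Delta\frac{dz}{\dist(z,\mathcal Z)}
\leq\int_0^\infty\min\Bigl\{\frac12,\frac{3s}{x^2}\Bigr\}\,dx=\sqrt{6s}.
\]
Here \(\alpha_T\geq\sigma_T>0\). By the Cauchy--Schwarz inequality,
\[
\sum_{T\text{ aligned}}(\sigma_T-r_T)_+\leq(24s)^{1/4}\Bigl(\sum_{T\text{ aligned}}\alpha_T\Bigr)^{1/2}.
\]
Adding \eqref{eq:removed} and the contribution of the cells that are not aligned completes the proof. \hfill\(\square\)

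\section{Proof for fixed order}\label{sec:fixed}

The factor \(3/2\) in Proposition~\ref{prop:few} is the reason for the restriction \(\beta\geq1/3\). When the number of values is fixed, a limiting argument replaces it by \(1\), at the price of an unspecified \(o(n)\) error. Put
\[
G_T=\sigma_T-\nu_T=\ell_T-\alpha_T ,
\]
where the second equality is \eqref{eq:identity}.

\begin{lemma}\label{lem:increments}
Every cell satisfies \(|G_T|\leq3\alpha_T\) and
\begin{equation}\label{eq:increment}
G_T\leq y_a(v_b)-y_a(v_a)\qquad\text{for all }a\neq b .
\end{equation}
\end{lemma}

\begin{proof}
Any two points of \(y(T)\) are at distance at most \(\alpha_T\). Since \(\ell_T=\sum_a(y_a(v_1)-y_a(v_a))\), we get \(|\ell_T|\leq2\alpha_T\), which gives the first claim.

For the second, write \(G_T=2-\sum_i\overline y_i-\sum_iy_i(v_i)\). Substitute \(\overline y_a\geq y_a(v_c)\), \(\overline y_b\geq y_b(v_c)\) and \(\overline y_c\geq y_c(v_b)\). The three coordinates of \(y(v_c)\) sum to one, leaving
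\[
G_T\leq1-y_b(v_b)-y_c(v_b)-y_a(v_a)=y_a(v_b)-y_a(v_a).\qedhere
\]
\end{proof}

We need two standard facts about functions of bounded variation (BV) on a bounded planar Lipschitz domain.
\begin{itemize}
\item A sequence bounded in BV has a subsequence converging in \(L^1\) to a BV function \cite[Theorem~3.23]{afp}.
\item A vector-valued BV function \(y\) with finitely many values has a derivative of pure jump type \cite[Theorem~3.78 and Proposition~3.92]{afp}. That is, there are a rectifiable set \(\Sigma\), a normal \(\mathbf n\) on \(\Sigma\), and traces \(y^\pm\) such that, for every direction \(d\) and coordinate \(a\),
\begin{equation}\label{eq:jump}
D_dy_a=(y_a^+-y_a^-)\,\langle\mathbf n,d\rangle\,\mathcal H^1|_\Sigma .
\end{equation}
\end{itemize}

\begin{proposition}\label{prop:limit}
Fix \(s\). Suppose that each map \(y^n:Q_n\to\Delta\) takes at most \(s\) values and that \(\sum_T\alpha_T=O(n)\). Then
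\[
\limsup_{n\to\infty}\frac1n\sum_TG_T\leq0 .
\]
\end{proposition}

\begin{proof}
Pass to a subsequence attaining the upper limit. Let \(\Omega\) be the open hexagon \(\{x:\sum_ax_a=0,\ \max_a|x_a|<1\}\), identified with a planar domain by the coordinates \((x_1,x_2)\). Extend \(y^n\) to \(\Omega\) by giving it the value \(y^n(u)\) on the hexagonal Voronoi region of \(u/n\).

The jumps across edges of cells sum to \(O(n)\). There are only \(3n\) other edges, and each jump occurs along a segment of length \(O(1/n)\). The extensions are therefore bounded in BV. Along a further subsequence, they converge in \(L^1\) to a BV function \(y\). We may assume that their sets of values converge too, so \(y\) takes at most \(s\) values.

Let \(\gamma_n\) be the signed measure with mass \(G_T/n\) at the vertex \(v_1/n\) of each rescaled cell. These measures have bounded total variation by Lemma~\ref{lem:increments}. We may assume that \(\gamma_n\to\gamma\) and \(|\gamma_n|\to\gamma'\) weakly-\(*\) in \(\Omega\).

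\textbf{The interior.} Let \(\varphi\geq0\) be smooth with compact support in \(\Omega\), and put \(d=e_a-e_b\). By \eqref{eq:increment} and summation by parts,
\[
\int\varphi\,d\gamma_n\leq\frac1n\sum_u\varphi(u/n)\bigl(y^n_a(u+d)-y^n_a(u)\bigr)+o(1)
\longrightarrow-\int_\Omega y_a\,\partial_d\varphi .
\]
The error term comes from replacing \(v_1\) by \(v_a\) in the argument of \(\varphi\), and it is \(O(n^{-2}\sum_T\alpha_T)\). Hence
\begin{equation}\label{eq:measures}
\gamma\leq D_{e_a-e_b}\,y_a\qquad\text{for all }a\neq b .
\end{equation}

At a point of \(\Sigma\), write \(\langle\mathbf n,e_a-e_b\rangle=\xi_a-\xi_b\) for three real numbers \(\xi_1,\xi_2,\xi_3\). Choose \(a\) so that \(\xi_a\) is their median. Then \((\xi_a-\xi_b)(\xi_a-\xi_c)\leq0\). By \eqref{eq:jump}, at least one of the six measures on the right of \eqref{eq:measures} has nonpositive density at this point. All six vanish outside \(\Sigma\). Splitting \(\Sigma\) according to which density is nonpositive gives \(\gamma\leq0\).

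\textbf{The boundary.} Consider consecutive cells \(T_p\) in a row on which \(p_c\) is fixed. The vertex \(v_b\) of one is the vertex \(v_a\) of the next. By \eqref{eq:increment}, the sum of \(G_T\) over such a segment is at most one.

For \(j<n\), the cells of \(Q_n\) not contained in \(Q_{n-j}\) split into at most \(6j\) such segments. To see this, classify each cell by the least index \(c\) with \(p_c\notin[1-(n-j),n-j]\) and by the value of \(p_c\). The remaining conditions confine \(p_a\) to an interval. These cells therefore contribute at most \(6j\) to \(\sum_TG_T\).

Take \(j=\lceil\eta n\rceil\), where \(0<\eta<1\) and the boundary of \((1-\eta)\Omega\) is \(\gamma'\)-null. This excludes only countably many \(\eta\). Then
\[
\limsup_{n\to\infty}\frac1n\sum_TG_T\leq\gamma\bigl((1-\eta)\Omega\bigr)+6\eta\leq6\eta .
\]
Letting \(\eta\) tend to zero proves the proposition.
\end{proof}

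\begin{proof}[Proof of Theorem~\ref{thm:family}(iii)]
We always have \(U_t\leq N\). For those \(n\) with \(U_t<N\), take a labeling as in \eqref{eq:reduction}. Since \(\beta=0\), \eqref{eq:cell} gives \(\sum_T\alpha_T\leq\Phi(y)<2N\). For the other \(n\), take any constant map. Proposition~\ref{prop:limit}, with \(s=t+3\), now gives
\[
2U_t\geq2N-\sum_TG_T\geq2N-o(n).\qedhere
\]
\end{proof}

\section{More than three targets}\label{sec:more}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
Add \(k-3\) targets to \(X^{n,\beta}\). Give each of them \(N\) fresh uniform bits, shared with target \(3\) only. A PIN remains a PIN, and the number of helpers does not change. Merging the new targets with target \(3\) leaves \eqref{eq:phi} unchanged, so the upper bound on \(\CSK\) in Theorem~\ref{thm:family}(i) still holds.

Now take any grouping of the enlarged source with at most \(t\) helper blocks. It induces a partition of the original terminals in which at most \(t+k-3\) blocks miss \(\{1,2,3\}\). Let \(R\leq N\) be the value of \(U_{t+k-3}\) for \(X^{n,\beta}\).

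Using only the original rvs, the blocks containing \(1,2,3\) can agree on a key of any rate below \(R\). If there are at least two such blocks, this is Lemma~\ref{lem:grouping}. If there is only one, it can extract the key from \(X_3\), which has entropy \(N\). The block containing target \(3\) then sends the key to each new target, using the fresh bits as a one-time pad.

By Lemma~\ref{lem:grouping}, the enlarged source has \(U_t\geq R\). In particular its capacity is positive. The estimates of Section~\ref{sec:main} now apply with \(t+k-3\) in place of \(t\).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Pathegama and Bhattacharya showed that ordinary partitions give the exact capacity when there are at most two helpers. We have shown that this does not extend to an approximation scheme based on grouping helpers. With three or more targets, there are sources on which any sublinear number of groups, chosen and weighted optimally, closes only a vanishing fraction of a constant relative gap. For PINs with three targets, the limiting worst-case ratio is exactly \(12/11\). We end with three questions that our proofs do not settle.

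First, we obtain the ratio \(6/5\) only for fixed \(t\), and only \(9/8\) for all \(t=o(h)\). Replacing the factor \(3/2\) in Proposition~\ref{prop:few} by \(1\) would give \(6/5\) throughout the sublinear range.

Second, we have no matching upper bound beyond PINs with three targets. In particular, we do not know whether \(6/5\) is the limit, as \(t\to\infty\), of the worst-case ratio over all sources with three targets.

Finally, we do not know whether the exponent \(1/4\) in \(\varepsilon(t,h)\) is optimal. This exponent governs how much can be gained when the number of groups is a small constant fraction of the number of helpers.

\end{document}
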